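\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}[propo]{Theorem}
\newtheorem{remark}[propo]{Remark}

\def\reals{{\mathbb R}}
\def\T{{\sf T}}
\def\OPT{{\rm OPT}}
\def\op{{\rm op}}
\def\rank{{\rm rank}}
\def\diag{{\rm diag}}
\def\poly{{\rm poly}}
\def\hM{\widehat{M}}
\def\tM{\widetilde{M}}
\def\cB{{\mathcal B}}
\def\cT{{\mathcal T}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Robust Low-Rank Approximation by Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be an arbitrary $m\times n$ matrix, let $1\le p<2$, and let $\OPT$ be the
smallest entrywise $\ell_p$ error of a rank-$r$ approximation to $M$. We give a
deterministic algorithm, running in polynomial time for all $r$, that returns a
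matrix $\tM$ of rank at most $r$ with
\[
\|M-\tM\|_p\le C(p)\; r^{\frac1p-\frac p4}\;\OPT\, .
\]
For $p=1$ the factor is $O(r^{3/4})$, and the constant in front of $r^{3/4}$ can be
made arbitrarily small when $r$ is large. Earlier polynomial-time algorithms either
lost a larger power of $r$ or returned a matrix of rank larger than $r$.

We also prove that the best approximation spanned by $r$ columns of $M$ can lose a
factor $\Omega(r^{1/p-1/4})$. Chierichetti et al.\ asked whether algorithms that do
not select columns can achieve better factors than those that do. Our results answer
this question for every $1\le p<2$, in polynomial time and for unbounded rank. The
algorithm builds on the trimming idea of Keshavan, Montanari and Oh, applied to an
error matrix whose degrees cannot be observed.
\end{abstract}

\section{Introduction}

Consider a table that records $n$ measurements on each of $m$ individuals. The
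measurements are believed to depend on a small number $r$ of hidden factors, but some
entries of the table are grossly wrong. Principal component analysis fits the factors
by least squares, and one bad entry is enough to ruin the fit. The classical remedy is
to minimize the sum of the absolute errors instead, or the sum of their $p$-th powers
for some $p<2$.

This remedy has a computational cost: for $p=1$, finding the best fit is NP-hard even
with a single factor \cite{GV18}. How close to the best fit can one get in polynomial
time? Most known algorithms deal with this question by using more than $r$ factors.
We are interested in what can be done with $r$ factors and no more.

\subsection{Model definition}

For a matrix $A$, write $\|A\|_p=(\sum_{i,j}|A_{ij}|^p)^{1/p}$. The input consists of
$M\in\reals^{m\times n}$ and an integer $r\ge1$. We fix $p\in[1,2)$ and set
\begin{equation}
\OPT=\min_{\rank(L)\le r}\|M-L\|_p\, .
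\end{equation}
An algorithm has \emph{approximation factor} $\kappa$ if it returns a matrix $\tM$ with
$\rank(\tM)\le r$ and $\|M-\tM\|_p\le\kappa\,\OPT$. Nothing is assumed about $M$, except
that its rank exceeds $r$ (otherwise we return $M$). The rank $r$ is part of the input
and may be of the same order as $m$ and $n$.

We count operations on real numbers, and take real powers and the singular value
decomposition (SVD) as primitives. Two exponents appear throughout:
\begin{equation}
a=\frac1p-\frac12\in\Big(0,\frac12\Big]\, ,\qquad\qquad b=1-\frac1p=\frac12-a\, .
\end{equation}
On a first reading one may take $p=1$, so that $a=1/2$ and $b=0$.

\subsection{Algorithm}\label{sec:algorithm}

Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of $A$, padded with
zeros, and let $\T_h(A)$ be the SVD of $A$ truncated after $h$ terms. The obvious
candidate $\T_r(M)$ can be very bad. If $M$ is the direct sum of an $n\times n$ all-ones
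block and a single entry equal to $2n$, then $\T_1(M)$ keeps the single entry. Its
$\ell_1$ error is $n^2$, whereas $\OPT\le2n$.

Keshavan, Montanari and Oh \cite{KMO10} met the same phenomenon in matrix completion.
There, a few rows and columns of high degree create spurious singular vectors, which are
concentrated on those rows and columns. Once they are trimmed away, the truncated SVD
becomes accurate. In our setting the degree of a row or column is its share of the
optimal error, and this is unknown. We therefore use their observation in reverse: the
places where the singular vectors concentrate tell us where to trim.

We call rows and columns \emph{lines}, and use the index $i$ for a row, $j$ for a column
and $\nu$ for either. A \emph{weight vector} $w$ assigns a number $w_\nu>0$ to each line.
We write
\begin{equation}
|w|=\sum_\nu w_\nu\, ,\qquad\qquad A^w_{ij}=\frac{A_{ij}}{(w_iw_j)^a}\, .
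\end{equation}
Raising the weight of a line shrinks that line, and is a soft way of trimming it. If the
columns of $X\in\reals^{m\times h}$ and $Y\in\reals^{n\times h}$ are the top $h$ left
and right singular vectors of $A$, the \emph{$h$-leverages} of $A$ are the squared row
norms $\ell_i=\|X^{(i)}\|^2$ and $\ell_j=\|Y^{(j)}\|^2$. They lie in $[0,1]$ and their
sum is $2h$.

We describe the algorithm under the normalization $\OPT\le1$, which is removed in
Section~\ref{sec:notation}. It has one integer parameter $s\in[1,r]$.

\vspace{0.15cm}

\noindent{\bf Trimming.} For an integer $t\in[1,r]$, start with all weights equal to
$\eta=1/(m+n)$. As long as
\begin{equation}
\sigma_{r+2t}(M^w)>7\,t^{-b}\, ,\label{eq:loop}
\end{equation}
add $\eta\,\ell_\nu$ to every $w_\nu$, where $\ell_\nu$ are the $(r+2t)$-leverages of
$M^w$. Call the final weights $w(t)$. With $\cT=\{s,2s,4s,\dots\}\cap[1,r]$, the output
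of this step is
\begin{equation}
w=w(r)+\sum_{t\in\cT}\Big(\frac st\Big)^{1/4}\,\frac tr\;w(t)\, .\label{eq:w}
\end{equation}

\noindent{\bf Projection.} Define $\hM$ by $\hM^w=\T_{3r}(M^w)$, and let
$R\in(r,3r]$ be its rank. We trim once more, to make $\hM$ incoherent. Start with $v=w$,
and double $v_\nu$ whenever the $R$-leverage of the line $\nu$ in $\hM^v$ exceeds
$rv_\nu$, one line at a time. When this stops, the SVD $\hM^v=X\Sigma Y^T$, with
$\Sigma=\diag(\Sigma_1,\dots,\Sigma_R)$ in decreasing order, satisfies
\begin{equation}
\|X^{(i)}\|^2\le r\,v_i\, ,\qquad\qquad\|Y^{(j)}\|^2\le r\,v_j\, .\label{eq:incoherence}
\end{equation}
Set $U=\diag(v_i^a)X\Sigma$ and $V=\diag(v_j^a)Y$, so that $\hM=UV^T$. Let
$H\subseteq\reals^R$ be the span of the first $\min(R,r+2s)$ coordinate vectors.

\vspace{0.15cm}

Write $P_H$ for the orthogonal projector onto $H$. The matrix $UP_HV^T$ is a good
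approximation to $M$, but its rank is too large by up to $2s$. Removing the remaining
directions by the SVD as well would only give the factor $r^{2a}$, which is linear in
$r$ for $p=1$. We remove them by convex programming instead.

\vspace{0.15cm}

\noindent{\bf Cleaning.} For $y\in\reals^R$ let $F(y)=\|Uy\|_p$. Form a list of unit
vectors in $H$ as follows. The first one minimizes $\|\Sigma y\|$. Then, for each column
$j$ with $Y^{(j)}\notin H^\perp$, solve within a factor $2$ the convex program
\begin{equation}
\text{minimize }\;F(y)\qquad\text{subject to }\;y\in H\, ,\;\;\<y,Y^{(j)}\>=1\, ,
\label{eq:program}
\end{equation}
and add the normalized solution to the list. Select the vector $y$ in the list for which
$F(y)$ is smallest, and replace $H$ by $H\cap y^\perp$.

\vspace{0.15cm}

The three routines fit together as follows.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Trimmed Approximation}( matrix $M$, integers $r,s$ )}\\
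\hline
1: & Trim $M$, obtaining the weights $w$;\\
2: & Project, obtaining the factors $U,V$ and the subspace $H$;\\
3: & Clean $H$ repeatedly, until $\dim H=r$;\\
4: & Return $\tM=UP_HV^T$.\\
\hline
\end{tabular}
\end{center}

\subsection{Main results}

Our main result bounds the approximation factor of this procedure.

\begin{thm}\label{thm:main}
For every $p\in[1,2)$ there is a constant $C(p)$ such that the following holds. For any
$M$ and $r$, {\sc Trimmed Approximation} with $s=\lceil r^{1-p/2}\rceil$ runs in time
$\poly(m,n)$ and returns a matrix $\tM$ of rank at most $r$ with
\begin{equation}
\|M-\tM\|_p\le C(p)\;r^{\frac1p-\frac p4}\;\OPT\, .
\end{equation}
\end{thm}

The proof is in Section~\ref{sec:main}. For $p=1$, cleaning several directions at once
improves the factor at the price of a larger polynomial in the running time.

\begin{thm}\label{thm:batch}
Let $p=1$ and let $q\in[1,r]$ be an integer. In time $n^q\,\poly(m,n)$ one can compute a
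matrix $\tM$ of rank at most $r$ with
\begin{equation}
\|M-\tM\|_1\le C\,\Big(\frac{r^{3/4}}{q^{1/4}}+\sqrt r\,\log(2q)\Big)\,\OPT\, ,
\end{equation}
where $C$ is an absolute constant.
\end{thm}

The proof is in Section~\ref{sec:batch}. The standard approach to our problem is
\emph{column subset selection}: one picks a set $S$ of columns and returns $M_SZ$, where
$M_S$ is the submatrix of those columns. The last theorem, proved in
Section~\ref{sec:lower}, limits this approach regardless of running time.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $p\in[1,2)$ and $r\ge4$, some
matrix $M\in\reals^{3r\times2r}$ has $\OPT>0$ and
\begin{equation}
\min_{|S|=r}\;\min_Z\;\|M-M_SZ\|_p\ge c\;r^{\frac1p-\frac14}\;\OPT\, .
\end{equation}
\end{thm}

For large $r$, a polynomial-time algorithm therefore has a better worst-case factor than
exhaustive search over all sets of $r$ columns. The advantage is of order at least
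$r^{(p-1)/4}$ when $p>1$. When $p=1$ it exceeds any prescribed constant, by
Theorem~\ref{thm:batch} with $q$ a large constant.

\subsection{Related work}

Song, Woodruff and Zhong \cite{SWZ17} gave the first approximation algorithms for this
problem. They reach the factor $\poly(r)\log n$ in polynomial time and, for $p=1$, the
factor $\widetilde O(r)$ in time exponential in $r$. Mahankali and Woodruff
\cite[Appendix C]{MW21} removed the dependence on the dimensions, and obtained the factor
$\poly(r)$ in polynomial time. To our knowledge, no factor $o(r)$ was known for $p=1$ in
polynomial time with output rank $r$.

Chierichetti et al.\ \cite{CGK17} showed that the best $r$ columns lose at most a factor
$r+1$. Dan et al.\ \cite{DWZ19} improved this to $(r+1)^{1/p}$ for $p\le2$, and gave a
lower bound of order $r^{1-1/p}$. The columns are found by exhaustive search. A lower
bound $r^{1/p-1/2-o(1)}$, which holds for somewhat larger sets of columns too, appears in
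\cite{SWZ17,MW21}. Theorem~\ref{thm:lower} is stronger than both lower bounds when
$p<8/5$ and exactly $r$ columns are used. It is a new analysis of the Gaussian instance
of \cite{SWZ17}, in the spirit of Szarek's estimates on small singular values
\cite{Sza91}.

The conclusion of \cite{CGK17} asks whether better factors are possible for algorithms
that do not select columns. For bounded $r$ this was answered by Ban et al.\
\cite{BBB19}, who obtain the factor $1+\varepsilon$ in time $n^{\poly(r/\varepsilon)}$
on matrices with polynomially bounded integer entries. They also show that, when $r$ is
unbounded and $1<p<2$, a constant factor is out of reach under the small set expansion
hypothesis. Our results answer the question for unbounded $r$.

More is known when the output rank may exceed $r$. With $\widetilde O(r\log n)$ columns,
\cite{MW21} achieves the factor $\widetilde O(r^a)$ in polynomial time; see also
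\cite{WY23}. Reducing such a solution to rank $r$ with Lewis weights \cite{CP15} seems
to lose a further factor $r^{2a}$, for a total of $r^{3a}$ up to logarithms. Our exponent
is $1/p-p/4=(1+p/2)\,a$, which is less than $2a$. The range $p>2$ is treated in
\cite{WY23,ABH26}.

The sequence of trimming, projection and cleaning is taken from \cite{KMO10}, and so is
the passage from an operator norm bound to a Frobenius norm bound through the rank. That
work builds on \cite{FKS89,FO05}, where light and heavy couples are used. Shrinking
lines instead of deleting them is analyzed for random graphs in \cite{LLV17}. The closest
precedent for our trimming loop is the curated SVD of Jain and Orlitsky \cite{JO20},
which deletes rows that weigh too much on the top singular vectors of a random matrix.
Our potential argument is of the kind used for filtering in robust statistics
\cite{DKK16}. The second trimming is a variant of the leverage reweighting of
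\cite{CLM15,CP15}. Programs like (\ref{eq:program}) were used to find sparse vectors in
random subspaces in \cite{SWW12,DH14}; here they are analyzed in the worst case.

\subsection{Open problems and future directions}

Our results leave several questions unanswered.

\vspace{0.1cm}

\emph{1. The optimal exponent.} We do not claim that $1/p-p/4$ is the best exponent
attainable in polynomial time. A natural target is $a=1/p-1/2$. For $p=1$,
Theorem~\ref{thm:batch} reaches it, up to a logarithm, only when $q$ is close to $r$.

\vspace{0.1cm}

\emph{2. The power of $r$ columns.} Up to constants, the worst-case factor of the best
$r$ columns lies between $\max(r^{1/p-1/4},r^{1-1/p})$ and $r^{1/p}$. We do not know its
order of growth.

\vspace{0.1cm}

\emph{3. Running time.} The trimming loops may compute more than $m+n$ truncated SVDs.
It would be useful to obtain the same factor in time close to that of a single one.

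\section{Degrees of the error and some notations}\label{sec:notation}

Let $\rho=\|M-\T_r(M)\|_F>0$. Since $\|A\|_F\le\|A\|_p\le(mn)^a\|A\|_F$, we have
$\rho\le\OPT\le(mn)^a\rho$. Hence one of the numbers $\Delta=2^k\rho$, with
$0\le k\le\lceil\log_2(mn)\rceil$, satisfies $\OPT\le\Delta\le2\,\OPT$. We run the
algorithm on $M/\Delta$ for each of them, abandon a run if a loop (\ref{eq:loop})
exceeds $16(m+n)$ iterations, and return the best of the rescaled outputs. It is
therefore enough to bound the absolute error under the assumption $\OPT\le1$.

Until the end of Section~\ref{sec:batch} we fix a decomposition
\begin{equation}
M=L+N\, ,\qquad\rank(L)\le r\, ,\qquad\|N\|_p\le1\, .
\end{equation}
The \emph{degrees} of the rows and columns are $d_i=\sum_j|N_{ij}|^p$ and
$d_j=\sum_i|N_{ij}|^p$. Their sum is $|d|\le2$. They are used in the analysis only.

Inequalities between weight vectors hold line by line. We write $\|x\|$ for the
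Euclidean norm, $\|A\|_\op$ for the operator norm, and $A^{(i)}$ for the $i$-th row of
$A$, viewed as a column vector. The letter $C$ denotes constants that depend only on $p$
and may change from one occurrence to the next. We often use Weyl's inequality
$\sigma_{k+l-1}(A+B)\le\sigma_k(A)+\sigma_l(B)$.

\begin{remark}\label{rem:weights}
Let $w,w'$ be weight vectors. For any vector $x$ indexed by the rows or by the columns,
and any $A\in\reals^{m\times n}$,
\begin{equation}
\|x\|_p\le|w|^a\Big(\sum_\nu x_\nu^2\,w_\nu^{-2a}\Big)^{1/2},\qquad\qquad
\|A\|_p\le|w|^{2a}\,\|A^w\|_F\, .\label{eq:holder}
\end{equation}
If $w'\ge\gamma w$ for some $\gamma>0$, then
$\sigma_k(A^{w'})\le\gamma^{-2a}\sigma_k(A^w)$ for all $k$.
\end{remark}

We extend the cost $F$ to matrices $K$ with $R$ rows by
\begin{equation}
F(K)=\Big(\sum_i\|K^TU^{(i)}\|^p\Big)^{1/p}\, .
\end{equation}
It bounds the error made by discarding the directions spanned by $K$.

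\begin{remark}\label{rem:cost}
The cost has the following properties.
\begin{enumerate}
\item[$(i)$] If $K$ has orthonormal columns, then $\|UKK^TV^T\|_p\le|v|^aF(K)$.
\item[$(ii)$] $F([K_1,K_2])^p\le F(K_1)^p+F(K_2)^p$, and $F(KZ)\le F(K)\,\|Z\|_\op$.
\item[$(iii)$] $F(K)\le|v'|^a\,\|\diag(v'_i)^{-a}\,UK\|_F$ for any weight vector $v'$.
In particular, $F(K)\le|v|^a\|\Sigma K\|_F$.
\end{enumerate}
\end{remark}

Both remarks are proved in Appendix~\ref{app:remarks}.

\section{Proof of Theorem \ref{thm:main} and technical results}\label{sec:main}

The first lemma collects what trimming and projection achieve.

\begin{lemma}\label{lem:spectral}
Let $s\in[1,r]$ be an integer. Each loop (\ref{eq:loop}) stops within $16(m+n)$
iterations, we have $|v|\le C$, and
\begin{align}
\|M-\hM\|_p&\le C\,r^a\, ,\label{eq:first}\\
\Big(\sum_{k>r+2s}\Sigma_k^2\Big)^{1/2}&\le C\,r^{2a}s^{-a}\, ,\label{eq:tail}\\
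\sigma_{r+t}(\hM^{v+d})&\le16\,t^{-b}\qquad\text{for all }t\ge1\, .\label{eq:hidden}
\end{align}
\end{lemma}

Inequality (\ref{eq:hidden}) says that, under the unknown weights $v+d$, all but $r$
directions of $\hM$ are cheap to discard. The second lemma shows that cleaning can exploit
this without knowing $d$. It applies to every subspace $H$, so the losses of successive
cleaning steps do not compound.

\begin{lemma}\label{lem:cleaning}
Let $H\subseteq\reals^R$ be any subspace of dimension $r+u$, with $u\ge1$. The unit
vector $y\in H$ selected by the cleaning step satisfies
\begin{equation}
F(y)\le C\,\frac{r^a}{\sqrt u}\,\Big(\frac ru\Big)^{2ab}\, .
\end{equation}
\end{lemma}

These lemmas are proved in Sections~\ref{sec:spectral} and \ref{sec:cleaning}. They imply
the theorem as follows.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The final subspace $H$ has dimension $r$, so $\rank(\tM)\le r$. An orthonormal basis $K$
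of $H^\perp$ consists of the coordinate vectors $e_k$ with $r+2s<k\le R$, and of the
vectors removed by cleaning. The latter correspond to distinct values $u\le2s$. We have
$\hM-\tM=UKK^TV^T$. By Remark~\ref{rem:cost}, Eq.~(\ref{eq:tail}) and
Lemma~\ref{lem:cleaning},
\begin{equation}
\|\hM-\tM\|_p^p\le C\,\big(r^{2a}s^{-a}\big)^p
+C\,r^{(a+2ab)p}\sum_{u=1}^{2s}u^{-p/2-2abp}\, .\label{eq:assembly}
\end{equation}
Since $1-p/2=ap$ and $1-2b=2a$, we have $1-p/2-2abp=2a^2p>0$. The last sum is thus at
most $Cs^{2a^2p}$. Using $a+2ab=2a-2a^2$ and Eq.~(\ref{eq:first}), we get
\[
\|M-\tM\|_p\le C\Big\{r^a+r^{2a}s^{-a}+r^{2a}\Big(\frac sr\Big)^{2a^2}\Big\}\, .
\]
Our choice of $s$ gives $s\ge r^{ap}$ and $s/r\le2r^{-p/2}$. Each of the three terms is
then at most $Cr^{2a-a^2p}$, and $2a-a^2p=(1+p/2)\,a=1/p-p/4$. The running time is
checked in Appendix~\ref{app:time}.
\end{proof}

\section{Proof of Lemma \ref{lem:spectral}}\label{sec:spectral}

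The argument has three ingredients:\\
$(1)$ If the weights dominate the degrees, the weighted error has small singular
values;\\
$(2)$ If $M^w$ has too many large singular values, its top singular vectors must
therefore put mass on lines whose weight is below their degree;\\
$(3)$ Those lines can absorb only a bounded amount of additional weight.

\subsection{Light and heavy couples}

\begin{lemma}\label{lem:noise}
If $w\ge d$, then $\sigma_{r+t}(M^w)\le\sigma_t(N^w)\le2\,t^{-b}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
The first inequality holds because $\rank(L^w)\le r$. Call the couple $(i,j)$
\emph{light} if $|N_{ij}|^p\le t\,w_iw_j$, and \emph{heavy} otherwise. Write
$N^w=N_1+N_2$, where $N_1$ is supported on the light couples and $N_2$ on the heavy ones.

For a light couple, $|N_{ij}|^{2-p}\le(t\,w_iw_j)^{2a}$, and so
$(N^w_{ij})^2\le t^{2a}|N_{ij}|^p$. Hence $\|N_1\|_F\le t^a$, and
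$\sigma_t(N_1)\le t^{a-1/2}=t^{-b}$.

For a heavy couple, $|N_{ij}|^{1-p}\le(t\,w_iw_j)^{-b}$, and so
$|N^w_{ij}|\le t^{-b}|N_{ij}|^p/\sqrt{w_iw_j}$. For unit vectors $x,y$, the
Cauchy--Schwarz inequality gives
\[
|x^TN_2\,y|\le t^{-b}\Big(\sum_ix_i^2\,\frac{d_i}{w_i}\Big)^{1/2}
\Big(\sum_jy_j^2\,\frac{d_j}{w_j}\Big)^{1/2}\le t^{-b}\, .
\]
We conclude by $\sigma_t(N^w)\le\sigma_t(N_1)+\|N_2\|_\op$.
\end{proof}

\subsection{Localization of spurious singular vectors}

Deleting lines of small total leverage cannot destroy many large singular values, however
large the entries of those lines are.

\begin{lemma}\label{lem:localization}
Let $1\le t<h\le\min(m,n)$, and let $\ell_\nu$ be the $h$-leverages of
$A\in\reals^{m\times n}$. Let $A'$ be obtained from $A$ by setting to zero the lines in a
set $\cB$. If $\sum_{\nu\in\cB}\ell_\nu\le t/8$, then
$\sigma_{h-t}(A')\ge\frac5{16}\,\sigma_h(A)$.
\end{lemma}

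\begin{proof}
In this proof only, write $A=XDY^T+E$, where $XDY^T$ is the SVD of $\T_h(A)$. Then
$X^TE=0$, $EY=0$ and $\|E\|_\op\le\sigma_h(A)$. Let $X_1$ and $Y_1$ agree with $X$ and $Y$
on the rows indexed by $\cB$, and vanish elsewhere. We have
\begin{equation}
X^TA'Y=(X-X_1)^TA\,(Y-Y_1)=(I-X_1^TX_1)\,D\,(I-Y_1^TY_1)+X_1^TEY_1\, .\label{eq:block}
\end{equation}
Since $\|X_1\|_F^2+\|Y_1\|_F^2\le t/8$, the matrices $X_1$ and $Y_1$ together have at most
$t/2$ singular values larger than $1/2$. Set these to zero, call the resulting matrices
$X_2$ and $Y_2$, and let
\[
J=(I-X_2^TX_2)\,D\,(I-Y_2^TY_2)+X_2^TEY_2\, .
\]
Each of the two terms differs from its counterpart in Eq.~(\ref{eq:block}) by a matrix of
rank at most $t/2$. Therefore
\[
\sigma_{h-t}(A')\ge\sigma_{h-t}(X^TA'Y)\ge\sigma_h(J)
\ge\Big(\frac34\cdot\frac34-\frac14\Big)\,\sigma_h(A)\, .\qedhere
\]
\end{proof}

\subsection{The two trimming loops}

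\begin{lemma}\label{lem:loop}
For $1\le t\le r$, the loop (\ref{eq:loop}) stops within $16(m+n)/t$ iterations, and
$|w(t)|\le97\,r/t$.
\end{lemma}

\begin{proof}
Consider an iteration with current weights $w$. Set $h=r+2t$ and
$\cB=\{\nu:w_\nu<d_\nu\}$, and let $A'$ be $M^w$ with the lines in $\cB$ set to zero.
Setting the same lines to zero in $M^{\max(w,d)}$ also gives $A'$. By
Lemma~\ref{lem:noise} and Eq.~(\ref{eq:loop}),
\[
\sigma_{h-t}(A')\le2\,t^{-b}<\tfrac5{16}\,\sigma_h(M^w)\, .
\]
Lemma~\ref{lem:localization} then implies $\sum_{\nu\in\cB}\ell_\nu>t/8$.

Now let $\Phi=\sum_\nu\min(w_\nu,d_\nu+\eta)$. This quantity starts at $1$ and never
exceeds $3$. As $\ell_\nu\le1$, the term of a line $\nu\in\cB$ increases by exactly
$\eta\ell_\nu$ during the iteration, and no term decreases. Thus $\Phi$ increases by at
least $\eta t/8$, and there are at most $16/(\eta t)$ iterations. Each of them adds
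$2h\eta\le6r\eta$ to $|w|$, whence $|w(t)|\le1+96\,r/t$.
\end{proof}

\begin{lemma}\label{lem:incoherence}
The doubling loop in the projection step stops within $(m+n)\lceil\log_2(m+n)\rceil$
iterations, and $|v|\le|w|+24$.
\end{lemma}

\begin{proof}
Every weight starts at $\eta$ or more, and is doubled only when it is less than $1$. This
proves the first claim. The $R$-leverage of row $i$ in $\hM^v$ is
\[
\ell_i=\max_x\;\frac{x_i^2\,v_i^{-2a}}{\sum_{i'}x_{i'}^2\,v_{i'}^{-2a}}\, ,
\]
where $x$ ranges over the nonzero vectors in the column space of $\hM$. The same formula,
with the row space, holds for columns. It follows that doubling $v_\nu$ reduces $\ell_\nu$
by a factor of at most $2^{2a}\le2$, and does not reduce the leverage of any other line.
Right after $v_\nu$ is doubled we thus have $\ell_\nu\ge rv_\nu/4$, and this inequality
persists until the end. The lines that were ever doubled have final total weight at most
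$(4/r)\cdot2R\le24$.
\end{proof}

\subsection{The proof}

\begin{proof}[Proof of Lemma \ref{lem:spectral}]
Lemma~\ref{lem:loop} bounds the number of iterations. Together with Eq.~(\ref{eq:w}), it
gives $|w|\le97(1+\sum_{k\ge0}2^{-k/4})$. Hence $|v|\le C$ by Lemma~\ref{lem:incoherence}.

Since $w\ge w(r)$, Remark~\ref{rem:weights} and the stopping rule give
$\|(M-\hM)^w\|_\op\le\sigma_{3r}(M^w)\le7r^{-b}$. The matrix $\hM-L=N-(M-\hM)$ has rank at
most $4r$. Because $v+d$ dominates both $d$ and $w$, Lemma~\ref{lem:noise} and
Remark~\ref{rem:weights} yield, for $t\le4r$,
\[
\sigma_t\big((\hM-L)^{v+d}\big)\le2\,t^{-b}+7\,r^{-b}\le16\,t^{-b}\, .
\]
For $t>4r$ the left-hand side vanishes. This proves Eq.~(\ref{eq:hidden}), as
$\rank(L)\le r$. Moreover, by Eq.~(\ref{eq:holder}),
\[
\|\hM-L\|_p\le16\,|v+d|^{2a}\Big(\sum_{t=1}^{4r}t^{-2b}\Big)^{1/2}\le C\,r^a\, .
\]
Since $\|M-L\|_p\le1$, this proves Eq.~(\ref{eq:first}).

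It remains to prove Eq.~(\ref{eq:tail}). Put $\Sigma_k=0$ for $k>R$. For every $k$ we have
$\Sigma_k\le\sigma_k(\hM^w)\le\sigma_k(M^w)$. For $t\in\cT$, Eq.~(\ref{eq:w}) and
Remark~\ref{rem:weights} give
\[
\sigma_{r+2t}(M^w)\le7\,\Big(\frac ts\Big)^{a/2}\Big(\frac rt\Big)^{2a}\,t^{-b}\, .
\]
Squaring, multiplying by $2t$ and using $1-2b=2a$, we obtain
\[
\sum_{r+2t\le k<r+4t}\Sigma_k^2\le98\;r^{4a}s^{-2a}\,\Big(\frac st\Big)^a\, .
\]
The largest element of $\cT$ exceeds $r/2$, so these ranges of $k$ cover $[r+2s,3r]$.
Summing the geometric series over $t\in\cT$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:cleaning}}\label{sec:cleaning}

\subsection{A hidden subspace of cheap directions}

Let $f_\nu=(v_\nu+d_\nu)/v_\nu$. Define the $m\times m$ matrix $D_1=\diag(f_i^a)$ and the
$n\times n$ matrix $D_2=\diag(f_j^a)$. Then
\[
\hM^{v+d}=D_1^{-1}X\Sigma Y^TD_2^{-1}\, .
\]
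An individual $f_\nu$ can be very large. However, the incoherence property
(\ref{eq:incoherence}) implies
\begin{equation}
\sum_if_i\|X^{(i)}\|^2+\sum_jf_j\|Y^{(j)}\|^2\le r\,|v+d|\le Cr\, .\label{eq:budget}
\end{equation}

\begin{lemma}\label{lem:hidden}
Let $H\subseteq\reals^R$ have dimension $r+u$ with $u\ge1$, and let $t=\lceil u/2\rceil$.
There is a matrix $B\in\reals^{R\times t}$ with columns in $H$, such that
$Q=D_1^{-1}X\Sigma B$ has orthonormal columns and, for every matrix $Z$ with $t$ rows,
\begin{align}
F(BZ)&\le C\,\|Z\|_F\, ,\label{eq:cheap}\\
\|Z\|_F^2&\le256\,t^{-2b}\sum_jf_j^{2a}\,\|Z^TB^TY^{(j)}\|^2\, .\label{eq:visible}
\end{align}
\end{lemma}

\begin{proof}
Let $H'$ be the set of $y\in H$ such that $D_2Yy$ is orthogonal to the first $r+t-1$ right
singular vectors of $\hM^{v+d}$. This is a subspace of dimension at least $u-t+1\ge t$.
By Eq.~(\ref{eq:hidden}), every $y\in H'$ satisfies
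\begin{equation}
\|D_1^{-1}X\Sigma y\|=\|\hM^{v+d}D_2Yy\|\le16\,t^{-b}\,\|D_2Yy\|\, .\label{eq:Hprime}
\end{equation}
The map $D_1^{-1}X\Sigma$ is injective, so we can choose $B$ with columns in $H'$ such
that $Q$ has orthonormal columns. Applying Eq.~(\ref{eq:Hprime}) to the columns of $BZ$
gives Eq.~(\ref{eq:visible}). Remark~\ref{rem:cost}$(iii)$ with $v'=v+d$ gives
$F(BZ)\le|v+d|^a\|QZ\|_F$, which is Eq.~(\ref{eq:cheap}).
\end{proof}

\subsection{The proof}

\begin{proof}[Proof of Lemma \ref{lem:cleaning}]
Let $\phi>0$ be the smallest value of $F$ on the list. We first record two inequalities,
valid for all $y\in H$:
\begin{equation}
\|y\|\le\frac C\phi\,\|\Sigma y\|\, ,\qquad\qquad
|\<y,Y^{(j)}\>|\le\frac2\phi\,\|Y^{(j)}\|\,F(y)\, .\label{eq:certificates}
\end{equation}
The first holds because the first vector $y_0$ on the list has
$\phi\le F(y_0)\le C\|\Sigma y_0\|$, by Remark~\ref{rem:cost}$(iii)$. For the second we may
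assume $\<y,Y^{(j)}\>=1$. The computed solution $y'$ of (\ref{eq:program}) satisfies
$F(y')\le2F(y)$ and $\|y'\|\ge1/\|Y^{(j)}\|$. Hence
$\phi\le F(y')/\|y'\|\le2\|Y^{(j)}\|F(y)$.

Take $t$, $B$ and $Q$ from Lemma~\ref{lem:hidden}, and let $z_j=B^TY^{(j)}$. We bound two
sums of the numbers $\|z_j\|^2$.

The second inequality in (\ref{eq:certificates}) with $y=Bz_j$, together with
Eq.~(\ref{eq:cheap}), gives $\|z_j\|\le C\|Y^{(j)}\|/\phi$. By Eq.~(\ref{eq:budget}),
\begin{equation}
\sum_jf_j\|z_j\|^2\le\frac{Cr}{\phi^2}\, .\label{eq:sum1}
\end{equation}

Next let $P$ be the orthogonal projector onto the column space of $D_1Q=X\Sigma B$. It has
trace $t$, and $P_{ii}\le\|X^{(i)}\|^2$ because $P\preceq XX^T$. By H\"older's inequality,
with $2a+2b=1$, and by Eq.~(\ref{eq:budget}),
\[
\|\Sigma B\|_F^2=\|PD_1Q\|_F^2\le\|PD_1\|_F^2=\sum_if_i^{2a}P_{ii}
\le\Big(\sum_if_iP_{ii}\Big)^{2a}t^{2b}\le C\,r^{2a}t^{2b}\, .
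\]
The first inequality in (\ref{eq:certificates}) now gives
\begin{equation}
\sum_j\|z_j\|^2=\|B\|_F^2\le\frac{C\,r^{2a}t^{2b}}{\phi^2}\, .\label{eq:sum0}
\end{equation}

Finally we take $Z=I$ in Eq.~(\ref{eq:visible}), apply H\"older's inequality again, and
insert Eqs.~(\ref{eq:sum1}) and (\ref{eq:sum0}):
\[
\frac{t^{1+2b}}{256}\le\sum_jf_j^{2a}\|z_j\|^2
\le\Big(\sum_jf_j\|z_j\|^2\Big)^{2a}\Big(\sum_j\|z_j\|^2\Big)^{2b}
\le\frac C{\phi^2}\;r^{2a+4ab}\,t^{4b^2}\, .
\]
Since $2b-4b^2=4ab$, this reads $\phi^2\le C\,r^{2a}\,t^{-1}(r/t)^{4ab}$. The lemma
follows from $t\ge u/2$.
\end{proof}

\section{Cleaning in batches and proof of Theorem \ref{thm:batch}}\label{sec:batch}

In this section $p=1$. We replace the program (\ref{eq:program}), which involves one
column of $M$, by a program that involves $k$ columns.

\begin{lemma}\label{lem:batch}
Let $H\subseteq\reals^R$ have dimension $r+u$ with $u\ge1$, and let
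$1\le k\le\lceil u/4\rceil$. In time $n^k\,\poly(m,n)$ one can find an integer $l\in[1,k]$
and a matrix $K$ with $l$ orthonormal columns in $H$, such that
\[
F(K)\le C\,l\,\sqrt{\frac r{ku}}\, .
\]
\end{lemma}

\begin{proof}
For $Y^{(j)}\ne0$ put $g_j=Y^{(j)}/\|Y^{(j)}\|$. For every tuple $(j_1,\dots,j_k)$ of such
indices, let $J=[g_{j_1},\dots,g_{j_k}]$ and consider the following convex program.
Minimize $F(W)$ over the matrices $W\in\reals^{R\times k}$ with columns in $H$, such that
$J^TW$ is lower triangular with unit diagonal. Solve each feasible program within a factor
$2$, and let $W$ be the best solution found.

We claim that $F(W)\le C\sqrt{kr/u}$. Take $t$ and $B$ from Lemma~\ref{lem:hidden}, and put
$z_j=B^Tg_j\in\reals^t$. Choose $j_1,\dots,j_k$ in turn, as follows. Let $\Pi_h$ be the
projector onto the orthogonal complement of $z_{j_1},\dots,z_{j_{h-1}}$. Let $j_h$ maximize
$\|\Pi_hz_j\|$, and call the maximum $\gamma_h$. The rank of $\Pi_h$ is at least
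$t-k+1\ge u/4$. Equation (\ref{eq:visible}) with $Z=\Pi_h$, and Eq.~(\ref{eq:budget}), give
\[
\frac u4\le256\,\gamma_h^2\sum_jf_j\|Y^{(j)}\|^2\le C\,r\,\gamma_h^2\, .
\]
Let $Z$ be the matrix whose $h$-th column is $\Pi_hz_{j_h}/\gamma_h^2$. Then $BZ$ is
feasible for this tuple. By Eq.~(\ref{eq:cheap}),
$F(BZ)\le C(\sum_h\gamma_h^{-2})^{1/2}\le C\sqrt{kr/u}$, which proves the claim.

Let $J$ now correspond to the tuple that produced $W$. Its columns are unit vectors, so
the Cauchy--Binet formula and Hadamard's inequality give
\[
1=\det(J^TW)\le\det(J^TJ)^{1/2}\det(W^TW)^{1/2}\le\prod_{h=1}^k\sigma_h(W)\, .
\]
Choose $l\in[1,k]$ to maximize $l\,\sigma_l(W)$. Then $(l\,\sigma_l(W))^k\ge k!\ge(k/e)^k$.
Let $K$ consist of the top $l$ left singular vectors of $W$. We have $K=WZ'$ with
$\|Z'\|_\op=1/\sigma_l(W)\le el/k$. Remark~\ref{rem:cost}$(ii)$ gives
$F(K)\le(el/k)\,F(W)$, as required.
\end{proof}

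\begin{proof}[Proof of Theorem \ref{thm:batch}]
Run trimming and projection with $s=\lceil\sqrt{rq}\,\rceil\le r$. While $\dim H=r+u>r$,
apply Lemma~\ref{lem:batch} with $k=k_u=\min(q,\lceil u/4\rceil)$, and replace $H$ by its
intersection with the orthogonal complement of the columns of $K$. Since $l\le u$, the
process ends with $\dim H=r$.

The product $uk_u$ is increasing in $u$. The cost of a step from $u$ to $u-l$ is therefore
at most $C\sum_{u-l<u'\le u}\sqrt{r/(u'k_{u'})}$. Arguing as for Eq.~(\ref{eq:assembly}),
and using Eq.~(\ref{eq:first}), we obtain
\[
\|M-\tM\|_1\le C\Big\{\sqrt r+\frac r{\sqrt s}+\sum_{u=1}^{2s}\sqrt{\frac r{uk_u}}\Big\}
\le C\Big\{\frac r{\sqrt s}+\sqrt r\,\log(2q)+\sqrt{\frac{rs}q}\Big\}\, .
\]
In the last step we used $k_u\ge u/4$ for $u\le4q$, and $k_u=q$ for $u>4q$. By the choice
of $s$, the first and last terms are at most $Cr^{3/4}q^{-1/4}$.
\end{proof}

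\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The lower bound rests on the following fact. However one chooses a basis among $2r$
Gaussian vectors in $\reals^r$, the remaining vectors have large coefficients in that
basis.

\begin{lemma}\label{lem:gaussian}
There is an absolute constant $c_0>0$ with the following property. For each $r\ge4$ there
exists $G\in\reals^{r\times2r}$ such that, for every set $S$ of $r$ columns, $G_S$ is
invertible and $\|G_S^{-1}G_{S^c}\|_1\ge c_0\,r^{7/4}$.
\end{lemma}

\begin{proof}
Let $G$ have independent standard Gaussian entries. Almost surely every $G_S$ is
invertible. Put $l=\lceil2\sqrt r\,\rceil\le r$. Fix $S$, and a set $T\subseteq S^c$ of
size $l$.

The kernel of $[G_S,G_T]$ is a uniformly random $l$-dimensional subspace of
$\reals^{r+l}$, and it is the column space of $\binom{-G_S^{-1}G_T}{I}$. The column space
of $\binom{G'}{G''}$ is also uniformly random, where $G'\in\reals^{r\times l}$ and
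$G''\in\reals^{l\times l}$ are independent standard Gaussian matrices. Hence
$-G_S^{-1}G_T$ has the same law as $G'W$, where $W=(G'')^{-1}$.

Let $W_1,\dots,W_l$ be the columns of $W$, and $\Gamma=\sum_k\|W_k\|$. The $k$-th row of
$G''$ has inner product $1$ with $W_k$. By the Cauchy--Schwarz inequality,
\[
\Gamma\ge\sum_{k=1}^l\frac1{\|(G'')^{(k)}\|}\ge\frac{l^{3/2}}{\|G''\|_F}\, .
\]
The Chernoff bound shows that $\|G''\|_F\ge2l$ has probability at most
$(4e^{-3})^{l^2/2}\le8^{-r}$. Outside this event, $\Gamma\ge\sqrt l/2$.

Now condition on $G''$. Let $\delta=2^{-10}$, and let $g$ be a row of $G'$. Each event
$|\<g,W_k\>|\le2\delta\|W_k\|$ has probability at most $2\delta$. If
$\|W^Tg\|_1<\delta\Gamma$, then the indices $k$ for which this event occurs account for
more than half of the sum $\Gamma$. By Markov's inequality, $\|W^Tg\|_1<\delta\Gamma$
thus has probability at most $4\delta=2^{-8}$. The rows of $G'$ are independent, so the
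probability that this happens for at least $r/2$ of them is at most $2^r2^{-4r}=8^{-r}$.
Altogether, with probability at least $1-2\cdot8^{-r}$,
\begin{equation}
\|G_S^{-1}G_T\|_1\ge\delta\,r\sqrt l/4\, .\label{eq:blocklower}
\end{equation}

For each $S$, fix $\lfloor r/l\rfloor$ disjoint sets $T\subseteq S^c$ of size $l$. There
are at most $r\,4^r$ pairs $(S,T)$, and $2r\,4^r8^{-r}<1$. With positive probability,
Eq.~(\ref{eq:blocklower}) holds for all of them. We sum over $T$ and use
$\lfloor r/l\rfloor\ge r/(2l)$ and $l\le3\sqrt r$ to finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $G$ from Lemma~\ref{lem:gaussian}. Choose $\Lambda$ so large that
$\|G_S^{-1}x\|_p\le\Lambda\|x\|_p$ for all $S$ and $x$, and set
\[
M=\begin{pmatrix}\Lambda G\\ I_{2r}\end{pmatrix}\, .
\]
This matrix has rank $2r$, and erasing its lower block leaves a matrix of rank $r$. Hence
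$0<\OPT\le(2r)^{1/p}$.

Given $S$ and $Z$, let $Z'$ consist of the columns of $Z$ indexed by $S^c$. Both
$\Lambda(G_{S^c}-G_SZ')$ and $-Z'$ are submatrices of $M-M_SZ$. Therefore
\[
2\,\|M-M_SZ\|_p\ge\|G_S^{-1}G_{S^c}-Z'\|_p+\|Z'\|_p\ge\|G_S^{-1}G_{S^c}\|_p
\ge(r^2)^{\frac1p-1}\,c_0\,r^{7/4}\, ,
\]
where the last step uses H\"older's inequality. The right-hand side equals
$c_0\,r^{2/p-1/4}$, which is at least $(c_0/2)\,r^{1/p-1/4}\,\OPT$.
\end{proof}

\appendix

\section{Proof of Remarks \ref{rem:weights} and \ref{rem:cost}}\label{app:remarks}

\begin{proof}[Proof of Remark \ref{rem:weights}]
Write $|x_\nu|^p=(x_\nu^2w_\nu^{-2a})^{p/2}\,w_\nu^{ap}$. Since $p/2+ap=1$, H\"older's
inequality gives the first bound in Eq.~(\ref{eq:holder}). The second follows in the same
way from the weights $w_iw_j$, whose sum is at most $|w|^2$. If $w'\ge\gamma w$, then
$A^{w'}$ is obtained from $A^w$ by multiplying on each side by a diagonal matrix with
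entries in $(0,\gamma^{-a}]$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:cost}]
The $i$-th row of $UKK^TV^T$ is $\diag(v_j^a)YKK^TU^{(i)}$. The matrix $YK$ has orthonormal
columns, so by Eq.~(\ref{eq:holder}) this row has $\ell_p$ norm at most
$|v|^a\|K^TU^{(i)}\|$. This proves $(i)$. Part $(ii)$ follows from
$(\alpha+\beta)^{p/2}\le\alpha^{p/2}+\beta^{p/2}$ for $\alpha,\beta\ge0$, and from
$\|Z^Tx\|\le\|Z\|_\op\|x\|$. Part $(iii)$ is Eq.~(\ref{eq:holder}) applied to
$x_i=\|K^TU^{(i)}\|$.
\end{proof}

\section{Running time}\label{app:time}

There are $O(\log(mn))$ values of $\Delta$. Each run has $O(\log(2r))$ loops of the form
(\ref{eq:loop}), with at most $16(m+n)$ iterations each. The bound on the number of
doublings in Lemma~\ref{lem:incoherence} does not use $\OPT\le1$, so it holds in every run.
Each iteration of either loop costs one SVD and $O(mn)$ further operations.

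Cleaning is repeated at most $2r$ times. Each time it solves one eigenvector problem and
at most $n$ convex programs, or at most $n^q$ convex programs in Section~\ref{sec:batch}.
Each program minimizes $F(W)$ over an affine subspace, where $W$ is a vector or a matrix.
Since $U$ is injective, we may take $UW$ as the variable. In this variable $F$ is a norm,
and
\[
\|UW\|_F\le F(W)\le\sqrt m\,\|UW\|_F\, .
\]
Let $F^*$ be the optimal value, and let $\beta$ be the norm of the feasible point of least
Frobenius norm. Then $\beta\le F^*\le\sqrt m\,\beta$, and this point is within distance
$\sqrt m\,\beta$ of a minimizer. The objective is $\sqrt m$-Lipschitz. Hence $O(m^2)$ steps
of projected subgradient descent from this point reach a value of at most
$F^*+\beta\le2F^*$.

\end{document}
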